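\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vref}{v_{\mathrm{Ref}}}
\newcommand{\vlo}{\underline{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact power sharing and voltage regulation in DC microgrids with unactuated buses, with gains independent of the communication graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
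In this paper, we strengthen the stability theorem of Malan, Jan\'e-Soneira, Strehle and Hohmann for their four-stage DC microgrid controller. That theorem needs strictly passive loads at unactuated buses, and leaky integrators, which leave a voltage offset. We replace the leak by a nonlinear exchange between neighbouring integrators and clip the power setpoints. We assume a feasible operating point, a uniformly positive definite incremental conductance matrix on a voltage window, and sufficiently fast lines and power regulators. Individual loads may be non-passive at any bus. Under one explicit gain inequality, the equilibrium with exact power sharing and exact average voltage regulation is locally exponentially stable. The inequality does not involve the number of buses, their actuation states or the connected communication graph. With adaptive link weights, every solution whose voltages stay in the window converges. We also prove that the unmodified controller with ideal integrators destabilises some network with resistive loads, whatever its gains. On these networks, and for small proportional gains, its largest stabilising integral gain scales as the square of the algebraic connectivity.
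\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} buses in a DC microgrid cannot regulate their own voltage. Some carry only a load, and others have a distributed generation unit (DGU) that has reached a limit. Their voltages matter as much as those of the remaining buses. It is therefore natural to regulate an average over \emph{all} bus voltages while the available DGUs share the power.

Voltages are then measured where no power can be injected, and neighbours in the communication network may be far apart electrically. We ask whether one set of gains can meet both goals exactly for every communication network.

\paragraph*{Literature Review}
Distributed controllers for current sharing and voltage balancing are given in \cite{Tucci,Trip,Nahata}, and a power consensus algorithm in \cite{DePersis}. Several of these guarantees hold for any topology, but the voltage average is taken over DGU buses. More recently, \cite{Skaga} proves scalable global exponential stability for linear loads, using leakage terms that make the sharing approximate, and \cite{Najafirad} designs the communication graph together with the controller. Constant power loads are treated in \cite{Belk} for ad hoc networks. In \cite{MalanCluster}, non-monotone loads at buses without steady-state power are handled by a matrix inequality for each cluster, with voltage stability as the goal.

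The closest work is that of Malan et al.\ \cite{Malan}, from which we take the model, the objectives and the controller structure. Their main result \cite[Theorem~17]{Malan} certifies asymptotic stability for all topologies and actuation states. It needs leaky proportional-integral (PI) controllers, so the voltage objective is missed, and strictly passive loads at unactuated buses. Ideal integrators are tested there by simulation, and non-passive loads at arbitrary buses are left as future work.

Weak communication is a known source of instability. Examples are high-order consensus \cite{Tegling} and economic dispatch in DC microgrids, where \cite{Chen} links instability to the signs of power flow determinants and improves slow decay rates from quadratic to linear order in the link weight. Our instability proof, like \cite{Chen}, draws on the classical sign condition for integral control \cite{Morari}.

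The ingredients of our design are also known separately. These are averaging between integrators \cite{DAPI}, fractional-power consensus \cite{WangXiao}, adaptive edge weights with their storage function \cite{DeLellis}, and the comparison with a moving steady state used in low-gain integral control \cite{Desoer,SimpsonPorco}.

\paragraph*{Main Contribution}
We obtain exact regulation without any knowledge of the communication graph. The stability results assume a feasible operating point, a connected communication graph, a positive definite incremental conductance matrix, and sufficiently fast lines and regulators (Assumptions~\ref{as:feas}--\ref{as:fast}). The contributions are:
\begin{enumerate}
\item A modified PI stage for which one gain inequality yields local exponential stability of the exact equilibrium on every connected communication graph. With adaptive weights, all solutions that stay in the voltage window converge (Theorem~\ref{th:main}).
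\item An explicit gain bound for the nonlinear microgrid that is independent of its size and admits non-passive loads at any bus (Theorem~\ref{th:mg}).
\item A stability condition for the unmodified controller with ideal integrators in terms of the algebraic connectivity $\lambda_2$ (Theorem~\ref{th:ideal}).
\item Bounded-degree networks on which the resulting order $\lambda_2^2$ of the integral gain is sharp, and on which a whole class of linear integral controllers fails (Theorem~\ref{th:unstable}).
\end{enumerate}
Thus the leak in \cite{Malan} cannot simply be deleted, but it can be replaced by a term that causes no offset. Our results concern fixed configurations, and the decay rates may depend on the network. Our gain conditions replace the matrix inequalities of \cite{Malan}, and we do not claim that they follow from them.

\paragraph*{Paper Organisation}
Section~\ref{s:pre} collects the tools. Sections~\ref{s:prob} and~\ref{s:ctrl} describe the microgrid and the controller. The subsystems are analysed in Section~\ref{s:sub} and the closed loop in Section~\ref{s:stab}. A design example follows in Section~\ref{s:ex}, and Section~\ref{s:con} concludes.

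\paragraph*{Notation and Preliminaries}
For $x\in\mathbb{R}^N$, let $\av{x}=\one^Tx/N$ and $x^\perp=x-\av{x}\one$, where $\one$ is the vector of ones. Scalar functions and inequalities act on vectors entrywise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ norm on $[0,T]$, and $A^+$ for the pseudoinverse. Hats denote equilibrium values. The \emph{slopes} of a function are its difference quotients.

The letter $K$ denotes positive constants that may depend on the network and the controller parameters, but not on $T$ or the solution. Given a measure $b_0$ of the initial error, $A\lesssim A'$ means $A\le A'+Kb_0$. This notation hides an additive term only, never a factor.

\section{Dissipativity Preliminaries}\label{s:pre}
We first recall how passivity bounds $L_2$ norms, and then how such bounds give exponential decay.

\begin{definition}[Output-feedback passivity, cf.\ \cite{vdS}]
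A system is OFP$(\rho)$ with respect to $(u,y)$ if some storage function $S\ge0$ satisfies $\dot S\le u^Ty-\rho|y|^2$.
\end{definition}

For nonnegative numbers, $x^2\le ax+b$ implies $x\le a+\sqrt b$. An OFP$(\rho)$ system with $\rho>0$ therefore obeys
\begin{equation}\label{eq:ofp}
\rho\|y\|\le\|u\|+\sqrt{\rho S(0)}.
\end{equation}
We use three further standard facts. A Hurwitz linear system with transfer function $G$ satisfies $\|y\|\le\|G\|_\infty\|u\|+K|x(0)|$. A continuous, strongly monotone map of $\mathbb{R}^N$ into itself is bijective \cite{Ortega}. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse \cite{Berman}. The next statement is a form of Datko's argument \cite{Datko}.

\begin{proposition}[From $L_2$ bounds to exponential decay]\label{p:datko}
Consider a family of trajectories $\xi$ that is closed under forward time shifts. Suppose that $\|\xi\|\le K|\xi(0)|$ and $\frac{d}{dt}|\xi|^2\le K|\xi|^2$ on each interval $[0,T]$ on which $|\xi|\le R$. Then there are $R',K',\varsigma>0$ such that $|\xi(0)|\le R'$ implies $|\xi(t)|\le K'e^{-\varsigma t}|\xi(0)|$.
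\end{proposition}
\begin{proof}
While $|\xi|\le R$, we have $|\xi(t)|^2\le(1+K^3)|\xi(t')|^2$ for $t'\le t$. Small initial values therefore never reach $|\xi|=R$. Integration over $t'\in[0,t]$ gives $t|\xi(t)|^2\le(1+K^3)K^2|\xi(0)|^2$. Hence $|\xi|$ halves over every interval of a fixed length.
\end{proof}

\section{Problem Description}\label{s:prob}
This section states the model of \cite{Malan}, followed by the objectives and our assumptions.

\subsection{DC Network}
There are $N\ge2$ buses with voltages $v_k$, total capacitances $C_k>0$ and static load currents $I_k(v_k)$. The lines have currents $j$, incidence matrix $E$, and positive diagonal resistance and inductance matrices $R_t$ and $L_t$. With $C=\Diag[C_k]$,
\begin{equation}\label{eq:net}
C\dot v=i-I(v)-Ej,\qquad L_t\tfrac{d}{dt}j=-R_tj+E^Tv.
\end{equation}
The conductance Laplacian is $Y=ER_t^{-1}E^T$. Bus $k$ has a share $\alpha_k\in[0,1]$. It is unactuated, with $i_k=0$, if $\alpha_k=0$. Equal sharing corresponds to $\alpha_k\in\{0,1\}$.

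\subsection{DGU Power Regulator}
An actuated bus has a filter $(R_k,L_k)$ and a power regulator with gains $k_d^P,k_d^I>0$, damping $\tilde R_k$ and setpoint $\alpha_kp_k^*$:
\begin{equation}\label{eq:dgu}
\dot e_k=\alpha_kp_k^*-v_ki_k,\qquad
L_k\tfrac{d}{dt}i_k=k_d^P\dot e_k+k_d^Ie_k+(\tilde R_k-R_k)i_k+\vref-v_k.
\end{equation}
The microgrid state is $x_M=(e,i,v,j)$. Put $\eps=1/k_d^P$, $\kappa=k_d^I/k_d^P$ and $r_k=R_k-\tilde R_k-\kappa L_k$. Replacing $e_k$ by $\sigma_k=(R_k-\tilde R_k)i_k+v_k-\vref-k_d^Ie_k$ turns \eqref{eq:dgu} into
\begin{equation}\label{eq:sigma}
\eps L_k\tfrac{d}{dt}i_k=\alpha_kp_k^*-v_ki_k-\eps\sigma_k,\qquad
\dot\sigma_k=-\kappa\sigma_k+\tfrac{d}{dt}(r_ki_k+v_k).
\end{equation}
In a steady state with a common setpoint $p$, the net current drawn at bus $k$ is thus
\begin{equation}\label{eq:J}
J_k(p,v_k)=I_k(v_k)-\alpha_kp/v_k .
\end{equation}

\subsection{Control Problem}
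Let the weighting function $h$ satisfy $h(0)=0$ and have slopes in $[\underline h,\bar h]$, where $\underline h>0$. This includes the function used in \cite{Malan}.

\begin{objective}[Weighted voltage regulation]\label{o:1}
$\av{h(\vref\one-v(t))}\to0$ as $t\to\infty$.
\end{objective}
\begin{objective}[Power sharing]\label{o:2}
The ratios $v_k(t)i_k(t)/\alpha_k$ of the actuated buses tend to a common limit.
\end{objective}

Fix a setpoint range $\PP=[\underline p,\bar p]$ and a voltage window $\V=\prod_k\V_k$, where the $\V_k\subseteq[\vlo,\bar v]$ are compact intervals and $\vlo>0$.

\begin{assumption}[Feasible network]\label{as:feas}
There are interior points $\hat p$ of $\PP$ and $\hat v$ of $\V$ with $Y\hat v+J(\hat p,\hat v)=0$ and $\av{h(\vref\one-\hat v)}=0$.
\end{assumption}
\begin{assumption}[Actuation and communication]\label{as:conn}
Some $\alpha_k$ is positive. The weighted, undirected communication graph on the $N$ buses is connected.
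\end{assumption}
\begin{assumption}[Incremental conductance]\label{as:load}
For all $p\in\PP$, the slopes of $J_k(p,\cdot)$ on $\V_k$ lie in $[c_k,\bar c]$, where $|c_k|\le\bar c$. For some $\theta\in[0,1)$ and $\rho>0$,
\begin{equation}\label{eq:load}
\theta Y+\Diag[c_k]\succeq\rho I_N .
\end{equation}
\end{assumption}

Strictly passive loads and $\underline p\ge0$ give \eqref{eq:load} with $\theta=0$ in every topology. With $\theta>0$, a negative $c_k$ may be compensated through the lines. The remaining data are worst-case bounds on single buses $k$ and lines $l$:
\begin{equation}\label{eq:data}
\underline C\le C_k\le\bar C,\quad L_k\le\bar L,\quad |r_k|\le r,\quad
\frac{L_{t,l}}{R_{t,l}}\le\tau,\quad 2Y_{kk}\le\bar Y,\quad \max_{p\in\PP}\frac{|p|}{\vlo^2}\le c_p .
\end{equation}
In particular $Y\preceq\bar YI_N$. Define
\begin{align}
\omega&=\frac{\rho+\bar c+\sqrt{\rho\bar Y}}{\underline C},\qquad
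\Lambda=\Big(1+\tau\omega\sqrt{\bar Y/\rho}\Big)^2,\nonumber\\
g^{-1}&=\rho(1-\theta\Lambda)(\vlo-\eps r)-\eps\big(1+c_p(r+\bar L\omega)\big),\label{eq:g}\\
T_M&=\frac{\bar C+\tau\bar Y}{\rho}+\frac{1+(r+\kappa\bar L)(\rho+c_p)}{k_d^I\rho\vlo}.\label{eq:TM}
\end{align}

\begin{assumption}[Line and regulator speed]\label{as:fast}
$\theta\Lambda<1$, and the right-hand side of \eqref{eq:g} is positive.
\end{assumption}

This implies $\vlo>\eps r$ and $g\ge1/(\rho\vlo)$.

\begin{remark}[Scope of the assumptions]
If $\theta=0$, Assumption~\ref{as:fast} holds for any lines once $k_d^P$ is large, with $\kappa$ fixed. If only $Y+\Diag[c_k]\succ0$ is known, then \eqref{eq:load} holds for some $\theta<1$, and Assumption~\ref{as:fast} holds for small $\tau$ and $\eps$, since $\Lambda\to1$ as $\tau\to0$.
\end{remark}

\section{Control Structure}\label{s:ctrl}
As in \cite{Malan}, Stage~1 computes $y_w=h(\vref\one-v)$, Stages~2 and~4 perform dynamic distributed averaging (DDA), and Stage~3 consists of PI controllers. We describe the stages and then determine the equilibrium.

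\subsection{DDA Controller}
Let the communication graph have Laplacian $\Lap$ and incidence matrix $B$, and let $\lambda_2$ be the smallest positive eigenvalue of $\Lap$. With $\gamma,k_a^P,k_a^I>0$, Stage $m\in\{2,4\}$ is the estimator of \cite{Freeman},
\begin{equation}\label{eq:dda}
\dot x_m=-(\gamma I_N+k_a^P\Lap)x_m+k_a^I\Lap z_m+\gamma u_m,\qquad \dot z_m=-k_a^I\Lap x_m .
\end{equation}
The inputs are $u_2=y_w$ and the PI output $u_4=y_c$. The setpoints are $p^*=\sat(x_4)$, where $\sat$ is the projection onto $\PP$. The means $\av{z_m}$ are constant and affect no other variable.

\subsection{Agent PI Controller}
For $k_P\ge0$ and $k_I>0$, we propose
\begin{equation}\label{eq:pi}
\dot x_c=x_2-Bf,\qquad y_c=k_Ix_c+k_Px_2 .
\end{equation}
The flow $f_l$ on link $l$ depends on the difference $\delta_l=(B^Ty_c)_l$ between its two ends:
\begin{equation}\label{eq:link}
f_l=w_l\delta_l+\mu\sgn(\delta_l)\sqrt{|\delta_l|},\qquad \dot w_l=\eta\delta_l^2,\qquad w_l(0)\ge0,
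\end{equation}
where $\mu>0$ and $\eta\ge0$. The closed-loop vector field is continuous, and our statements apply to all its solutions.

\begin{remark}[Exchange instead of leakage]
In \cite{Malan}, a leak $\zeta x_c$ stands in place of $Bf$. Since $\one^TB=0$, the exchange leaves the mean integrator ideal. Its cost is that neighbours also transmit $y_{c,k}$.
\end{remark}

\subsection{Equilibrium Analysis}
Let $[v_k]$ be the point of $\V_k$ nearest to $v_k$. For the analysis only, we redefine $J_k$ outside the window as $J_k(p,[v_k])+c_k(v_k-[v_k])$. Its slopes then lie in $[c_k,\bar c]$ on all of $\mathbb{R}$.

\begin{proposition}[Steady-state map]\label{p:ss}
Let Assumptions~\ref{as:feas}--\ref{as:load} hold. For each $p\in\PP$, the equation $Yv+J(p,v)=0$ has a unique solution $v^\circ(p)$, and
\begin{equation}\label{eq:lip}
|v^\circ(p')-v^\circ(p)|\le\sqrt N\,|p'-p|/(\rho\vlo).
\end{equation}
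The function $\varphi(p)=\av{h(\vref\one-v^\circ(p))}$ is Lipschitz and decreasing, with $\varphi(\hat p)=0$ and $|p-\hat p|\le K|\varphi(p)|$.
\end{proposition}
\begin{proof}
By \eqref{eq:load}, the map $v\mapsto Yv+J(p,v)$ is strongly monotone and hence bijective. In particular $v^\circ(\hat p)=\hat v$. For $p'>p$, subtracting the two equations gives
\[
(Y+D)\big(v^\circ(p')-v^\circ(p)\big)=(p'-p)\,b,\qquad b_k=\alpha_k/[v_k^\circ(p)],
\]
where $D$ is a diagonal matrix of slopes of $J(p',\cdot)$. Since $Y+D\succeq\rho I_N$, \eqref{eq:lip} follows. The inverse of $Y+D$ is nonnegative and has diagonal entries of at least $1/(\bar Y+\bar c)$. Thus no voltage decreases, and $v_k^\circ$ increases by at least $\alpha_k(p'-p)/(\bar v(\bar Y+\bar c))$. As $\underline h>0$, the slopes of $\varphi$ are negative and bounded away from zero.
\end{proof}

Let $\hat x_M$ be the steady state of \eqref{eq:net}, \eqref{eq:dgu} belonging to $(\hat p,\hat v)$. Put $\hat y_w=h(\vref\one-\hat v)$ and $\hat z_2=-\gamma(k_a^I\Lap)^+\hat y_w$. Using $y_c$ in place of $x_c$, the closed-loop error is
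\begin{equation}\label{eq:xi}
\xi=\big(x_M-\hat x_M,\ x_2,\ z_2^\perp-\hat z_2,\ y_c-\hat p\one,\ x_4-\hat p\one,\ z_4^\perp\big).
\end{equation}
Substitution shows that $\xi=0$ is an equilibrium for every $w\ge0$. It meets both objectives exactly.

\section{Subsystem Passivity Analysis}\label{s:sub}
We bound the microgrid first and the controller second. In the controller, the mean and the disagreement of the agents are treated separately. Assumptions~\ref{as:feas}--\ref{as:fast} hold throughout this section.

\subsection{DC Microgrid Gain}
We compare the voltages with the steady state that belongs to a moving common setpoint.

\begin{theorem}[Size-independent microgrid gain]\label{th:mg}
Consider a solution of \eqref{eq:net}, \eqref{eq:dgu} with continuous input $p^*$ and with $v(t)\in\V$ on $[0,T]$. Let $q:[0,T]\to\PP$ be Lipschitz, and let $b_0=|x_M(0)-\hat x_M|+|q(0)-\hat p|$. Then
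\begin{equation}\label{eq:mg}
\|v-v^\circ(q)\|\lesssim g\big(\|p^*-q\one\|+T_M\|\dot q\one\|\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:mgfull}
\|x_M-\hat x_M\|\lesssim K\|p^*-\hat p\one\| .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app}.

\subsection{Controller Passivity}
\subsubsection{DDA Stages}
The mean of \eqref{eq:dda} obeys $\av{\dot x_m}=\gamma\av{u_m-x_m}$. For the other modes, put
\begin{equation}\label{eq:beta}
\beta=\frac{\gamma}{k_a^I\lambda_2\,\min\{k_a^I\lambda_2,\ (\gamma+k_a^P\lambda_2)/\sqrt2\}} .
\end{equation}

\begin{proposition}[DDA disagreement]\label{p:dda}
The dynamics of $(x_m^\perp,z_m^\perp)$ are Hurwitz. For each eigenvalue $\lambda>0$ of $\Lap$, the transfer function from $u_m$ to $x_m$,
\[
F_\lambda(s)=\frac{\gamma s}{s^2+(\gamma+k_a^P\lambda)s+(k_a^I\lambda)^2},
\]
satisfies $\|F_\lambda\|_\infty\le1$ and $\|F_\lambda/s\|_\infty\le\beta$.
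\end{proposition}
\begin{proof}
Diagonalise $\Lap$ and write $a=\gamma+k_a^P\lambda$ and $b=k_a^I\lambda$. The characteristic polynomial $s^2+as+b^2$ is Hurwitz. On the imaginary axis its modulus is at least $a|s|\ge\gamma|s|$. The minimum of its squared modulus there is $b^4$ if $a^2\ge2b^2$, and $a^2(b^2-a^2/4)\ge a^2b^2/2$ otherwise. Finally, $b\min\{b,a/\sqrt2\}$ increases with $\lambda$.
\end{proof}

\subsubsection{Mean Integrator}
We choose the moving setpoint as the clipped mean integral action. Define
\begin{equation}\label{eq:q}
p_c=k_I\av{x_c},\quad q=\sat(p_c),\quad y^\circ=h(\vref\one-v^\circ(q)),\quad \tilde y=y_w-y^\circ,\quad X=\|v-v^\circ(q)\|,
\end{equation}
and the loop gain
\begin{equation}\label{eq:ell}
\ell=g\bar h\big(|k_P-k_I/\gamma|+k_IT_M\big).
\end{equation}

\begin{proposition}[Mean loop]\label{p:mean}
Consider the closed loop with any continuous flows $f$ in \eqref{eq:pi} and with $v(t)\in\V$ on $[0,T]$. Let $b_0$ be the norm of $(x_M-\hat x_M,\av{x_2},p_c-\hat p,\av{x_4}-\hat p)$ at $t=0$. Then
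\begin{gather}
X\lesssim\ell X+g\|x_4^\perp\|,\label{eq:m1}\\
\|\tilde y\|\le\bar hX,\qquad\|\dot q\one\|\lesssim k_I\bar hX,\qquad\|\dot y^\circ\|\lesssim gk_I\bar h^2X,\label{eq:m2}\\
\|q-\hat p\|\lesssim KX,\qquad\|p^*-\hat p\one\|\lesssim KX+\|x_4^\perp\|.\label{eq:m3}
\end{gather}
\end{proposition}
\begin{proof}
Since $\one^TB=0$,
\[
\dot p_c=k_I\av{x_2},\qquad\av{\dot x_2}=\gamma\big(\varphi(q)+\av{\tilde y}-\av{x_2}\big).
\]
By Proposition~\ref{p:ss}, the storage function
\[
S=\frac{\av{x_2}^2}{2\gamma}-\frac1{k_I}\int_{\hat p}^{p_c}\varphi(\sat(p))\,dp
\]
is nonnegative and $S(0)\le Kb_0^2$. Its derivative is $\av{x_2}\av{\tilde y}-\av{x_2}^2$. Hence \eqref{eq:ofp} gives $\sqrt N\|\av{x_2}\|\lesssim\|\tilde y\|\le\bar hX$. Together with $|\dot q|\le|\dot p_c|$ and \eqref{eq:lip}, this proves \eqref{eq:m2}.

The difference $d_4=\av{x_4}-p_c$ obeys $\dot d_4=-\gamma d_4+\gamma(k_P-k_I/\gamma)\av{x_2}$. Because $\sat$ is nonexpansive,
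\begin{equation}\label{eq:U}
\|p^*-q\one\|\le\sqrt N\|d_4\|+\|x_4^\perp\|\lesssim|k_P-k_I/\gamma|\,\bar hX+\|x_4^\perp\|.
\end{equation}
Inserting \eqref{eq:m2} and \eqref{eq:U} into \eqref{eq:mg} yields \eqref{eq:m1}.

Finally, $d_2=\varphi(q)-\av{x_2}$ obeys $\dot d_2=-\gamma d_2-\gamma\av{\tilde y}+\frac{d}{dt}\varphi(q)$. Thus $\|d_2\|\lesssim KX$ and $\|\varphi(q)\|\lesssim KX$. Proposition~\ref{p:ss} and \eqref{eq:U} now give \eqref{eq:m3}.
\end{proof}

\subsubsection{Integrator Disagreement}
By \eqref{eq:pi},
\begin{equation}\label{eq:yperp}
\dot y_c^\perp=u_c-k_IBf,\qquad u_c=k_Ix_2^\perp+k_P\dot x_2^\perp .
\end{equation}
With fixed $\mu$ and $\eta$, this subsystem has \emph{every} passivity index. This is the property that removes the graph from the design.

\begin{proposition}[Arbitrarily large passivity index]\label{p:link}
Let $\Omega>0$ and $w^*=\Omega/(k_I\lambda_B)$, where $\lambda_B$ is the smallest positive eigenvalue of $BB^T$. Then \eqref{eq:link}, \eqref{eq:yperp} is OFP$(\Omega)$ with respect to $(u_c,y_c^\perp)$
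\begin{enumerate}
\item[(a)] with storage $S_0=\frac12|y_c^\perp|^2$, as long as $|\delta_l|\le(\mu/w^*)^2$ for all $l$;
\item[(b)] with storage $S_1=S_0+\frac{k_I}{2\eta}\sum_l(w_l-w^*)^2$ and no restriction on $\delta$, if $\eta>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\dot S_0=u_c^Ty_c^\perp-k_I\sum_l(w_l\delta_l^2+\mu|\delta_l|^{3/2})$ and $k_Iw^*|\delta|^2\ge\Omega|y_c^\perp|^2$. In case (a), $w_l\ge0$ and $\mu|\delta_l|^{3/2}\ge w^*\delta_l^2$. In case (b), the added storage contributes $k_I\sum_l(w_l-w^*)\delta_l^2$, which replaces each $w_l$ by $w^*$.
\end{proof}

\section{Interconnected Stability}\label{s:stab}
We now close the loop, first with the proposed exchange and then without it. The last subsection shows that the second case must depend on the communication graph.

\subsection{Graph-Independent Stability}

\begin{theorem}[Exact closed-loop stability]\label{th:main}
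Let Assumptions~\ref{as:feas}--\ref{as:fast} hold, and let
\begin{equation}\label{eq:cond}
g\bar h\big(|k_P-k_I/\gamma|+k_IT_M\big)<1 .
\end{equation}
Then, for all $k_a^P,k_a^I,\mu>0$, the closed loop \eqref{eq:net}, \eqref{eq:dgu}, \eqref{eq:dda}--\eqref{eq:link} has the following properties.
\begin{enumerate}
\item[(a)] For every $\eta\ge0$, the equilibrium $\xi=0$ is locally exponentially stable, uniformly in $w(0)\ge0$.
\item[(b)] For every $\eta>0$, each maximal solution whose voltages remain in $\V$ exists for all $t\ge0$. Along it, $\xi\to0$ exponentially and $w$ has a finite limit.
\end{enumerate}
In both cases, Objectives~\ref{o:1} and~\ref{o:2} are met exactly.
\end{theorem}
\begin{proof}
Consider a solution with $v\in\V$ on $[0,T]$ and set $b_0=|\xi(0)|$. Up to a factor $K$, this dominates the initial errors in Theorem~\ref{th:mg} and Proposition~\ref{p:mean}.

\emph{Step 1: the input of the exchange.} Put $\tilde z=z_2^\perp+\gamma(k_a^I\Lap)^+y^\circ$. Then $|\tilde z(0)|\le Kb_0$ and
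\[
\dot x_2^\perp=-(\gamma I_N+k_a^P\Lap)x_2^\perp+k_a^I\Lap\tilde z+\gamma\tilde y^\perp,\qquad
\dot{\tilde z}=-k_a^I\Lap x_2^\perp+\gamma(k_a^I\Lap)^+\dot y^\circ .
\]
Proposition~\ref{p:dda} and \eqref{eq:m2} bound $x_2^\perp$ and $\tilde z$, and hence $\dot x_2^\perp$. Thus $\|u_c\|\lesssim K_1X$ for a constant $K_1$ that depends on the graph but not on $f$. Since $\ell<1$, we can fix $\Omega$ with $\ell+gK_1/\Omega<1$. The controller does not need to know $\Omega$.

\emph{Step 2: small gain.} Suppose that case (a) of Proposition~\ref{p:link} applies on $[0,T]$, or that case (b) applies and $\sqrt{S_1(0)}$ is added to $b_0$. By Proposition~\ref{p:dda} and \eqref{eq:ofp},
\[
\|x_4^\perp\|\lesssim\|y_c^\perp\|\lesssim K_1X/\Omega .
\]
Then \eqref{eq:m1} gives $X\lesssim0$, and therefore $\|x_4^\perp\|+\|y_c^\perp\|\lesssim0$.

\emph{Step 3: the remaining states.} From \eqref{eq:m2}, \eqref{eq:m3} and \eqref{eq:mgfull},
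\begin{equation}\label{eq:all}
\|\dot q\|+\|q-\hat p\|+\|x_M-\hat x_M\|\lesssim0 .
\end{equation}
Consequently $\|y_w-\hat y_w\|\lesssim0$, and the Stage~2 errors have the same bound. We have $\av{y_c}=p_c+k_P\av{x_2}$, and the Stage~4 errors form a Hurwitz system driven by the error in $y_c$. It follows that
\begin{equation}\label{eq:xiL2}
\|\xi\|\lesssim K\|p_c-q\| .
\end{equation}

\emph{Step 4: proof of (a).} Choose $R$ so small that $|\xi|\le R$ implies $v\in\V$, $p_c\in\PP$ and $|\delta_l|\le(\mu/w^*)^2$ for all $l$. In this ball $p_c=q$, so \eqref{eq:xiL2} reads $\|\xi\|\le K|\xi(0)|$. Apart from the term $-k_IBf$ in $\dot y_c$, the derivative $\dot\xi$ is a Lipschitz function of $\xi$ that vanishes at zero. That term contributes $-2k_I\delta^Tf\le0$ to $\frac{d}{dt}|\xi|^2$. Hence $\frac{d}{dt}|\xi|^2\le K|\xi|^2$, and Proposition~\ref{p:datko} applies. No constant depends on $w(0)$, and $w$ cannot escape in finite time while $\xi$ is bounded.

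\emph{Step 5: proof of (b).} The signals $v$, $y_w$ and $p^*$ are bounded. The states $e,i,j,x_2,z_2$ thus satisfy linear equations with bounded coefficients and inputs. Also $\frac{d}{dt}|y_c|^2\le2y_c^T(k_Ix_2+k_P\dot x_2)$. So neither these states nor $x_4,z_4,w$ escape in finite time.

Let $T\to\infty$ in \eqref{eq:all}. Both $q-\hat p$ and $\dot q$ are square integrable, so $q\to\hat p$. As $\hat p$ is interior to $\PP$, we have $p_c=q$ after a finite time. By \eqref{eq:xiL2}, $\xi$ is square integrable on $[0,\infty)$. It therefore enters the neighbourhood from part (a) and decays exponentially. Finally, $\dot w_l=\eta\delta_l^2$ is integrable.
\end{proof}

Condition \eqref{eq:cond} holds for all small $k_P$ and $k_I$. It depends on the microgrid only through $\rho$, $\theta$, $\bar c$, $\vlo$, the regulator gains and the bounds \eqref{eq:data}. No retuning is needed after a change of size, actuation, loads or topology that preserves these data and the assumptions.

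The analysis in \cite{Malan} is likewise confined to a voltage window. For faster lines and regulators, clipping enforces the window whatever the controller states are.

\begin{proposition}[Invariant operating region]\label{p:inv}
Let $v^-\le v^+$ be interior points of $\V$, and let $\nu>0$ satisfy
\[
Yv^++J(\bar p,v^+)\ge3\nu\one,\qquad Yv^-+J(\underline p,v^-)\le-3\nu\one .
\]
Let $|I_k|\le\bar I$ on $\V_k$. Put $\bar\imath=c_p\vlo+\nu$, $\bar\sigma=r\bar\imath+\bar v$ and $W=(\bar\imath+\bar I+\nu+\bar Y(\bar v-\vlo)/2)/\underline C$. Suppose that $\tau\bar YW<\nu$ and $\eps(2\bar\sigma+\bar Lc_pW)<\vlo\nu$. Then the set $\mathcal B$ of microgrid states with
\begin{gather*}
v^-\le v\le v^+,\qquad|(R_tj-E^Tv)_l|\le2\nu/\bar Y,\\
\alpha_k\underline p/v_k-\nu\le i_k\le\alpha_k\bar p/v_k+\nu,\qquad|\sigma_k-r_ki_k-v_k|\le\bar\sigma
\end{gather*}
for all lines $l$ and actuated buses $k$ is forward invariant for every continuous input $p^*(t)\in\PP^N$.
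\end{proposition}

The proof is given in Appendix~\ref{app}. Under these additional conditions, Theorem~\ref{th:main}(b) gives convergence for all $x_M(0)\in\mathcal B$ and all initial controller states with $w(0)\ge0$. This region is the same for every connected communication graph.

\subsection{Ideal PI-Controlled Stability}
Now set $f\equiv0$. Apart from the clipping, which is inactive near the equilibrium, this is the controller of \cite{Malan} with ideal integrators. The vector $\vartheta=x_c^\perp+(k_a^I\Lap)^+z_2$ is then conserved. For each value of $\vartheta$ there is an equilibrium that meets both objectives. It differs from the previous one only in
\[
\hat y_c=\hat p\one+k_I\big(\vartheta-(k_a^I\Lap)^+\hat z_2\big),\qquad\hat z_4=-\gamma(k_a^I\Lap)^+\hat y_c .
\]
In this subsection, $\xi$ is measured from that equilibrium.

\begin{theorem}[Stability without exchange]\label{th:ideal}
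Let Assumptions~\ref{as:feas}--\ref{as:fast} hold, let $f\equiv0$, and let
\begin{equation}\label{eq:cond2}
\ell+g\bar h(k_P+k_I\beta)(1+g\bar hk_I\beta)<1 .
\end{equation}
Then $\xi=0$ is locally exponentially stable on each level set of $\vartheta$. Moreover, $\xi\to0$ along every solution whose voltages remain in $\V$.
\end{theorem}
\begin{proof}
On a level set, $y_c^\perp-\hat y_c^\perp=k_Px_2^\perp-k_I(k_a^I\Lap)^+(z_2-\hat z_2)$. The map from $y_w-\hat y_w$ to $x_4^\perp$ is thus a cascade of Hurwitz systems. Its modal transfer functions are $H_\lambda=F_\lambda^2(k_P+k_I/s)$. By Proposition~\ref{p:dda}, $H_\lambda$ and $H_\lambda/s$ are stable, with norms at most $k_P+k_I\beta$ and $\beta(k_P+k_I\beta)$. Split the input into $\tilde y$ and $y^\circ-\hat y_w$, and use the second bound for the latter. With \eqref{eq:m2},
\[
\|x_4^\perp\|\lesssim(k_P+k_I\beta)\big(\|\tilde y\|+\beta\|\dot y^\circ\|\big)\lesssim\bar h(k_P+k_I\beta)(1+g\bar hk_I\beta)X .
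\]
Now \eqref{eq:m1} and \eqref{eq:cond2} give $X+\|x_4^\perp\|\lesssim0$. Steps~3--5 of the proof of Theorem~\ref{th:main} then apply, with $y_c^\perp-\hat y_c^\perp$ bounded by the Stage~2 errors.
\end{proof}

For small $\lambda_2$ we have $\beta=\gamma/(k_a^I\lambda_2)^2$. If $2g\bar hk_P<1$, then \eqref{eq:cond2} therefore admits integral gains up to a constant multiple of $\lambda_2^2$.

\subsection{Limits of Linear Control}
For even $n\ge4$, define the network $\mathcal R_n$ with buses $(m,a)\in\mathbb{Z}_n\times\{0,1,2\}$.
\begin{itemize}
\item The buses $(m,0)$ carry identical DGUs with $\alpha_k=1$, and the others are unactuated. Every bus has capacitance $C_0$ and the resistive load $I_k(v_k)=cv_k$ with $c>0$.
\item Identical lines $(R_0,L_0)$ join $(m,0)$ to $(m+1,0)$, to $(m+n/2,1)$ and to $(m+n/2,2)$.
\item Communication links of unit weight join $(m,a)$ to $(m+1,a)$ and to $(m,a')$ for $a'\ne a$. Hence $\lambda_2=2-2\cos(2\pi/n)$.
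\end{itemize}
Each DGU thus communicates with two load buses that are fed from the opposite side of the ring.

At the desired equilibrium, the DGUs have a common voltage $v_a$ and the other buses have $v_b=v_a/(1+cR_0)$, where $h(\vref-v_a)+2h(\vref-v_b)=0$. Let $h$ be of class $C^1$, and put $h_a=h'(\vref-v_a)$ and $h_b=h'(\vref-v_b)$. Both tend to $h'(0)>0$ as $R_0\to0$, so we can fix $R_0$ with
\begin{equation}\label{eq:sign}
h_a<2h_b/(1+cR_0).
\end{equation}
Take $\V$ and $\PP\subset(0,\infty)$ around this equilibrium, $\theta=0$, $\rho=c$, and regulator gains that satisfy Assumption~\ref{as:fast}. All four assumptions then hold with data independent of $n$. A single design from Theorem~\ref{th:main} therefore stabilises every $\mathcal R_n$.

Consider instead identical linear agents of any order,
\begin{equation}\label{eq:lin}
\dot x=(I_N\otimes A_0+\Lap\otimes A_1)x+(I_N\otimes b_c)y_w,\qquad p^*=(I_N\otimes c_c^T)x,
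\end{equation}
and let $H(s,\lambda)=c_c^T(sI-A_0-\lambda A_1)^{-1}b_c$.

\begin{theorem}[Instability of linear integral control]\label{th:unstable}
Consider any equilibrium of $\mathcal R_n$ in feedback with \eqref{eq:lin} at which $x_M=\hat x_M$.
\begin{enumerate}
\item[(a)] Suppose that $H(\cdot,0)$ has a pole at $s=0$ and $H(\cdot,3)$ does not. Then the equilibrium is unstable for all sufficiently large $n$. This applies to the controller of \cite{Malan} with ideal integrators and any gains.
\item[(b)] For that controller, fix the DDA gains and an upper bound on $k_P$ and $k_I$. There are $n_0$ and $K_0$ such that the equilibrium is unstable whenever $n\ge n_0$ and $k_I\ge K_0\lambda_2^2$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app}. The hypotheses in (a) say that the agents integrate the mean error, but not the error differences within a communication triangle. For $2g\bar hk_P<1$, Theorems~\ref{th:ideal} and~\ref{th:unstable} show that the largest stabilising $k_I$ in any fixed bounded range is of exact order $\lambda_2^2$. On $\mathcal R_n$, this order is $N^{-4}$.

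\begin{remark}[A linear exchange does not suffice]
With $\mu=\eta=0$ and equal weights $w_l=w$, our controller on $\mathcal R_n$ has the form \eqref{eq:lin} near the equilibrium, with $H=F_\lambda^2(k_Ps+k_I)/(s+k_Iw\lambda)$. Part (a) applies to it as well.
\end{remark}

\section{Design Example}\label{s:ex}
We evaluate \eqref{eq:cond} for the components in \cite[Section~VII]{Malan}. These give $\underline C=2.2$\,mF, $\bar C=2.21$\,mF, $\bar L=1.8$\,mH, $\tau=20\,\mu$s, $k_d^P=k_d^I=90$, $r=8.2\,\Omega$, $\gamma=16$, $\bar h=1.2$ and $\V_k=[200,550]$\,V. We take $\bar Y=32$\,S, which covers the ten-bus network used there. We allow $\PP\subseteq[0,70]$\,kW and load slopes up to $0.25$\,S, so that $c_p=1.75$\,S and $\bar c=2$\,S. For $\rho=0.05$\,S and $\theta=0.05$,
\[
\omega<1507\,\mathrm{s}^{-1},\qquad\Lambda<3.11,\qquad g^{-1}>8.2\,\mathrm{A},\qquad T_M<0.075\,\mathrm{s}.
\]
The gains $k_P=5$ and $k_I=80$ give $\ell<0.88$. Subject to these bounds and to Assumptions~\ref{as:feas} and~\ref{as:conn}, they work in every network whose load slopes are at least $0.05$\,S.

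The same gains admit non-passive loads. Let $\PP=[40,70]$\,kW, and let any number of unactuated buses carry only a constant power load of up to $3$\,kW, resistive below $266$\,V as in \cite{Malan}. For these buses $c_k=-0.0425$\,S is valid. Suppose that each is joined by a line of at most $0.15\,\Omega$ to its own DGU bus with $\alpha_k=1$, for which $c_k=0.18$\,S is valid. Then \eqref{eq:load} follows pair by pair from
\[
\frac13\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+\begin{bmatrix}0.18-0.05&0\\0&-0.0425-0.05\end{bmatrix}\succ0 .
\]

\section{Conclusion}\label{s:con}
We replaced the integrator leak in the four-stage controller by a nonlinear exchange between neighbours. Under Assumptions~\ref{as:feas}--\ref{as:fast} and one gain inequality, this gives exact power sharing and voltage regulation on every connected communication graph, also with non-passive loads at unactuated buses. With neither leak nor exchange, no choice of gains works for all networks. Persistent switching, communication delays, and measurement noise, under which the adaptive weights would drift, remain to be studied.

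\appendices
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{th:mg}]
Write $v^\circ=v^\circ(q(t))$, $\tilde v=v-v^\circ$, $U=\|p^*-q\one\|$ and $\Pi=\|\dot q\one\|/(\rho\vlo)$. By \eqref{eq:lip}, $\|\dot v^\circ\|\le\Pi$. Let $a_k=i_k-\alpha_kq/v_k$, which vanishes at unactuated buses. All filter states below have initial values bounded by $Kb_0$.

\emph{Step 1: the network.} Let $j^\circ$ solve the line equation in \eqref{eq:net} with $v^\circ$ in place of $v$, starting from $R_t^{-1}E^Tv^\circ(0)$. The lag $\chi=j^\circ-R_t^{-1}E^Tv^\circ$ starts at zero. With $\tau_l=L_{t,l}/R_{t,l}$, it obeys $\tau_l\dot\chi_l=-\chi_l-\tau_l(R_t^{-1}E^T\dot v^\circ)_l$. The matrix $ER_t^{-1/2}$ has norm at most $\sqrt{\bar Y}$, so $\|E\chi\|\le\tau\bar Y\Pi$. For $\tilde\jmath=j-j^\circ$,
\begin{equation}\label{eq:err}
C\dot{\tilde v}=d-D(t)\tilde v-E\tilde\jmath,\qquad L_t\dot{\tilde\jmath}=-R_t\tilde\jmath+E^T\tilde v .
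\end{equation}
Here $D(t)$ is a diagonal matrix of slopes of $J(q,\cdot)$, and $d=a-E\chi-C\dot v^\circ$ satisfies
\begin{equation}\label{eq:d}
\|d\|\le\|a\|+(\bar C+\tau\bar Y)\Pi .
\end{equation}
Put
\[
Z=\|R_t^{1/2}\tilde\jmath\|,\qquad M=\max\Big\{\big(\|\tilde v\|^2+Z^2/\rho\big)^{1/2},\ \|d\|/\rho\Big\}.
\]
The first equation in \eqref{eq:err} gives $\|\dot{\tilde v}\|\le\omega M$. Differentiating the second shows that $R_t^{1/2}\dot{\tilde\jmath}$ is the output of unit-gain low-pass filters driven by $R_t^{-1/2}E^T\dot{\tilde v}$. Therefore
\begin{equation}\label{eq:Yv}
\|Y^{1/2}\tilde v\|=\|R_t^{-1/2}E^T\tilde v\|\le Z+\tau\|R_t^{1/2}\dot{\tilde\jmath}\|\lesssim\big(\sqrt\rho+\tau\omega\sqrt{\bar Y}\big)M=\sqrt{\rho\Lambda}\,M .
\end{equation}
Integrate the derivative of $\frac12(\tilde v^TC\tilde v+\tilde\jmath^TL_t\tilde\jmath)$ and use $D(t)\succeq\rho I_N-\theta Y$. This gives
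\[
\rho\|\tilde v\|^2+Z^2\le M\|d\|+\theta\|Y^{1/2}\tilde v\|^2+Kb_0^2 .
\]
If the first entry in the definition of $M$ is the larger one, the left-hand side equals $\rho M^2$. Inserting \eqref{eq:Yv} and solving the quadratic inequality yields
\begin{equation}\label{eq:M}
\rho(1-\theta\Lambda)M\lesssim\|d\| .
\end{equation}
Otherwise $\rho M=\|d\|$, and \eqref{eq:M} holds trivially.

\emph{Step 2: the regulator integrators.} At an actuated bus, split
\[
r_ki_k+v_k=\Big(r_ka_k+\tilde v_k+r_k\alpha_kq\Big(\frac1{v_k}-\frac1{[v_k^\circ]}\Big)\Big)+\Big(v_k^\circ+\frac{r_k\alpha_kq}{[v_k^\circ]}\Big).
\]
Since $|v_k-[v_k^\circ]|\le|\tilde v_k|$, the vector of first parts has norm at most $r\|a\|+(1+rc_p)M$. The derivative of the vector of second parts has norm at most $(1+r(\rho+c_p))\Pi$. By \eqref{eq:sigma}, these two signals reach $\sigma$ through $s/(s+\kappa)$ and $1/(s+\kappa)$, respectively. Hence
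\begin{equation}\label{eq:sb}
\|\sigma\|\lesssim r\|a\|+(1+rc_p)M+\big(1+r(\rho+c_p)\big)\Pi/\kappa .
\end{equation}

\emph{Step 3: the filter currents.} By \eqref{eq:sigma},
\[
\eps L_k\dot a_k=-v_ka_k+\alpha_k(p_k^*-q)-\eps\sigma_k-\eps L_k\alpha_k\tfrac{d}{dt}(q/v_k).
\]
With the last three terms as input, this system is OFP$(\vlo)$ with storage $\frac\eps2\sum_kL_ka_k^2$. Since $\|\dot v\|\le\omega M+\Pi$, \eqref{eq:ofp} gives
\[
\vlo\|a\|\lesssim U+\eps\|\sigma\|+\eps\bar L\big(c_p\omega M+(\rho+c_p)\Pi\big).
\]
Inserting \eqref{eq:sb} and using $\eps/\kappa=1/k_d^I$, we obtain
\begin{equation}\label{eq:ab}
(\vlo-\eps r)\|a\|\lesssim U+\eps\big(1+c_p(r+\bar L\omega)\big)M+\frac{1+(r+\kappa\bar L)(\rho+c_p)}{k_d^I}\,\Pi .
\end{equation}

\emph{Step 4: combination.} Multiply \eqref{eq:M} by $\vlo-\eps r\in(0,\vlo]$ and insert \eqref{eq:d} and \eqref{eq:ab}. By \eqref{eq:g} and \eqref{eq:TM}, the result is $g^{-1}M\lesssim U+T_M\|\dot q\one\|$. As $\|\tilde v\|\le M$, this proves \eqref{eq:mg}.

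For \eqref{eq:mgfull}, take $q\equiv\hat p$, so that $\Pi=0$ and $(v^\circ,j^\circ)$ is the equilibrium. Then $\|\tilde v\|$, $Z$, $\|a\|$ and $\|\sigma\|$ are all $\lesssim KU$. On $\V$ we have $|x_M-\hat x_M|\le K|(\tilde v,\tilde\jmath,a,\sigma)|$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:inv}]
In $\mathcal B$ we have $|i_k|\le\bar\imath$, $|(Ej-Yv)_k|\le\nu$ and $|(Yv)_k|\le\bar Y(\bar v-\vlo)/2$. Hence $|\dot v_k|\le W$. Also $|r_ki_k+v_k|<\bar\sigma$ and $|\sigma_k|\le2\bar\sigma$. It suffices to show that each constraint points strictly inwards whenever it is active.

If $v_k=v_k^+$, then $(Yv)_k\ge(Yv^+)_k$, and so $C_k\dot v_k\le-(Yv^++J(\bar p,v^+))_k+2\nu<0$.

The quantity $\psi=(R_tj-E^Tv)_l$ obeys $\dot\psi=-\psi R_{t,l}/L_{t,l}-(E^T\dot v)_l$. Its modulus decreases at $|\psi|=2\nu/\bar Y$, because $2\nu/(\tau\bar Y)>2W$.

The quantity $\psi=i_k-\alpha_k\bar p/v_k$ satisfies $\eps L_k\dot\psi\le-\vlo\nu+\eps(2\bar\sigma+\bar Lc_pW)<0$ at $\psi=\nu$.

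The quantity $\psi=\sigma_k-r_ki_k-v_k$ obeys $\dot\psi=-\kappa(\psi+r_ki_k+v_k)$, so its modulus decreases at $|\psi|=\bar\sigma$. The lower bounds on $v_k$ and $i_k$ are symmetric to the upper ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unstable}]
We find a positive eigenvalue of the linearisation. For $o\in\{0,1\}$, consider perturbations whose bus variables depend on $m$ through the factor $\cos(2\pi om/n)$ and agree at $(m,1)$ and $(m,2)$. The line currents have the pattern of the corresponding voltage differences. These perturbations form an invariant subspace. On it, the ring Laplacian acts as $\lambda=2-2\cos(2\pi o/n)$, and the shift by $n/2$ acts as $(-1)^o$. Below, upper signs refer to $o=0$ and lower signs to $o=1$.

Put $z=R_0+L_0s$, $y=c+C_0s$ and $\Gamma(s)=1/(1+zy)$. Let $V_a$, $V_b$ and $P$ be the amplitudes of the DGU voltages, the load bus voltages and the DGU setpoints. Linearising \eqref{eq:net} and \eqref{eq:dgu} gives $V_b=\pm\Gamma V_a$ and $V_a=G(s,\lambda)P$, where
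\begin{align*}
G(s,\lambda)&=\frac{k_d^Ps+k_d^I}{Q(s)\big(y(1+2\Gamma)+\lambda/z\big)+s+\hat\imath\,(k_d^Ps+k_d^I)},\\
Q(s)&=L_ks^2+(R_k-\tilde R_k+k_d^Pv_a)s+k_d^Iv_a ,
\end{align*}
and $\hat\imath=c(v_a+2v_b)>0$. The coefficients of $Q$ are positive because $\vlo>\eps r$. So $G$ is positive and continuous for real $s,\lambda\ge0$.

Within a triangle, $\Lap$ acts as $\lambda$ on $(1,1,1)$ and as $\lambda+3$ on $(2,-1,-1)$. The controller input is $-(h_aV_a,h_bV_b,h_bV_b)$. The return ratio of the loop through $P$ is therefore
\[
\Theta_\pm(s,\lambda)=\frac{G(s,\lambda)}3\Big(H(s,\lambda)(h_a\pm2h_b\Gamma)+2H(s,\lambda+3)(h_a\mp h_b\Gamma)\Big).
\]
Let $\Delta(s,\lambda)=\det(sI-A_0-\lambda A_1)$. On the subspace, the closed-loop characteristic polynomial is that of the microgrid multiplied by
\[
\Psi_\pm(s,\lambda)=\Delta(s,\lambda)\,\Delta(s,\lambda+3)\,\big(1+\Theta_\pm(s,\lambda)\big).
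\]
The factors $\Delta$ cancel the poles of $H$. Thus $\Psi_\pm$ is continuous for $s,\lambda\ge0$, and it tends to $+\infty$ as $s\to\infty$. A negative value at some $s>0$ hence implies a positive eigenvalue.

(a) By \eqref{eq:sign}, $h_a+2h_b\Gamma(0)>0>h_a-2h_b\Gamma(0)$. As $s\downarrow0$, $|H(s,0)|\to\infty$ while $H(s,3)$ stays bounded. So $\Psi_+(s_0,0)$ and $\Psi_-(s_0,0)$ have strictly opposite signs for some small $s_0>0$. If the first is negative, the mode $o=0$ is unstable for every $n$. If the second is negative, then $\Psi_-(s_0,\lambda_2)<0$ for all large $n$, and the mode $o=1$ is unstable. The controller of \cite{Malan} with ideal integrators has $H=F_\lambda^2(k_P+k_I/s)$ with $F_0=\gamma/(s+\gamma)$ and $F_3(0)=0$. It thus meets both hypotheses.

(b) Take $\lambda=\lambda_2$ and $s_n=(k_a^I\lambda)^2/\gamma$. As $n\to\infty$,
\[
F_\lambda(s_n)=\frac{\gamma}{2\gamma+s_n+k_a^P\lambda}\to\frac12,\qquad
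H(s_n,\lambda)\ge F_\lambda(s_n)^2\frac{\gamma k_I}{(k_a^I\lambda)^2}.
\]
Moreover $F_{\lambda+3}(s_n)=O(s_n)$, so $H(s_n,\lambda+3)\to0$ uniformly for bounded $k_P$ and $k_I$. Since $G(s_n,\lambda)\to G(0,0)>0$, \eqref{eq:sign} gives $\Theta_-(s_n,\lambda)\le1-K_2k_I/\lambda^2$ for all $n\ge n_0$, with $K_2>0$ and $n_0$ independent of $k_P$ and $k_I$. Here $\Delta>0$ for $s>0$, because the controller has no eigenvalue in the open right half-plane. Thus $\Psi_-(s_n,\lambda)<0$ whenever $k_I\ge3\lambda^2/K_2$.
\end{proof}

\end{document}
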